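# Capturing Recursive Rule Bases with Self-Similar Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Region based knowledge graph embeddings turn rules into relationships between geometric regions. Ideally, the regions would be closed under intersection and composition, and could capture a given rule base without capturing anything it does not entail. For closed path rules, this has only been achieved under strong restrictions. We study self-similar regions, whose points are recognised by a finite automaton from the digits of their coordinates. These regions include rational octagons, have the required closure properties, and allow us to decide which rules are captured. Our main result is that one coordinate suffices to capture any finite set of composition, intersection, hierarchy, mutual exclusion and asymmetry rules, with unrestricted recursion, together with any finite knowledge graph consistent with them. No unintended triple and no unintended Horn rule with an acyclic body is captured. We show that this fails in every dimension once composition is combined with symmetry or inversion. If the digits are instead read along a tree, every finite set of Horn rules with connected bodies can be captured exactly. These results concern expressivity: the regions are not convex, and our entity embeddings use exponentially many digits (infinitely many in the tree case).

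## 1 Introduction

A knowledge graph records facts as (entity, relation, entity) triples, and much of what it leaves unstated follows from rules. Region based embeddings give such rules a geometric meaning [Gutiérrez-Basulto and Schockaert, 2018; Abboud et al., 2020; Pavlović and Sallinger, 2023]. Entities become points of $\mathbb{R}^n$, each relation $r$ becomes a region $X_r\subseteq\mathbb{R}^n\times\mathbb{R}^n$, and regions are composed as binary relations:
$$X\diamond Y=\{(x,z)\mid \exists y\,.\,(x,y)\in X\wedge (y,z)\in Y\}.$$
The closed path rule
$$r_1(X_1,X_2)\wedge\ldots\wedge r_k(X_k,X_{k+1})\rightarrow r(X_1,X_{k+1})\tag{1}$$
is captured when $X_{r_1}\diamond\ldots\diamond X_{r_k}\subseteq X_r$. Capturing a set of such rules is easy, since we can make all regions equal to the whole space. The challenge is to capture their consequences and nothing else.

Charpenay and Schockaert [2024] approached this problem by asking for regions that can represent any knowledge graph and are closed under intersection and composition. Their octagon embeddings capture a set of closed path rules exactly, provided that no non-trivial consequence mentions a relation twice. This excludes all recursion. They also showed that octagons fail on the two rules $r_1\circ r_1\subseteq r_2$ and $r_2\circ r_2\subseteq r_3$. Pavlović et al. [2025] went further by comparing different coordinates. Their model handles rule bases that resemble left-regular grammars, while for arbitrary sets of closed path rules their guarantee covers a bounded number of inference steps. This leaves a basic question open. Is there a finitely described family of regions, with computable intersections and compositions and a decidable inclusion test, that exactly captures *every* finite set of closed path rules?

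We show that there is, and that one coordinate is enough. We use planar regions that are assembled from axis-aligned squares by a finite automaton. They capture any finite mixture of closed path, intersection, mutual exclusion and asymmetry rules, without capturing any unintended Horn rule with an acyclic body. This covers five of the seven standard inference patterns. We prove that neither of the other two, symmetry and inversion, can in general be combined with composition in this family, whatever the dimension. Finally, we show that automata on trees remove this limitation. They capture every finite set of connected Horn rules exactly, using regions that do not depend on the knowledge graph. Our focus is on what can be represented, and we do not propose a learning method.

## 2 Preliminaries

We fix a finite set of relations $\mathcal R$. A knowledge graph is a finite set $\mathcal G\subseteq\mathcal E\times\mathcal R\times\mathcal E$. An embedding assigns a point $x_e$ to each entity and a region $X_r$ to each relation. It captures the triple $(e,r,f)$ if $(x_e,x_f)\in X_r$.

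**Rules.** The body of a *Horn rule* is a non-empty conjunction of atoms $r(X,Y)$, without constants or equality. Its head is either $\bot$ or an atom whose variables occur in the body. We view bodies and knowledge graphs as directed graphs. They are *acyclic* if they have no directed cycle or loop, and *connected* if they are connected when directions are ignored. A rule is acyclic or connected if its body is.

We write (1) as $r_1\circ\ldots\circ r_k\subseteq r$, where $k\geq1$. The seven standard patterns are listed below. The relations in a rule need not be distinct.

| Pattern | Rule |
|---|---|
| Hierarchy | $r\subseteq s$ |
| Composition | $r\circ s\subseteq t$ |
| Intersection | $r\cap s\subseteq t$ |
| Mutual exclusion | $r\cap s=\emptyset$ |
| Asymmetry | $r\cap r^{-1}=\emptyset$ |
| Symmetry | $r\subseteq r^{-1}$ |
| Inversion | $r\subseteq s^{-1}$ |

**Capturing rules.** An embedding captures a rule if the rule is true when its variables range over all points of the space and each $r$ is read as $X_r$. It is *exact* for a rule base $\mathcal K$ on a class of rules if it captures $\mathcal K$ and every captured rule from that class is entailed by $\mathcal K$. If $\mathcal G$ is consistent with $\mathcal K$, we write $\overline{\mathcal G}$ for the set of triples entailed by $\mathcal K\cup\mathcal G$. This set is a model of $\mathcal K$.

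We use two elementary facts. A Horn rule with $m$ variables that is not entailed by $\mathcal K$ fails in some model of $\mathcal K$ with at most $m$ elements. Moreover, if all rules of $\mathcal K$ are connected, a disjoint union of models is again a model.

## 3 Modelling Relations with Self-Similar Regions

Consider the triangle $\{(x,y)\in[0,1)^2\mid x\leq y\}$, and cut the unit square into quadrants. One quadrant is full, one is empty, and two contain a half-sized copy of the triangle. However often we subdivide, we only see these three pictures. An automaton with three states can thus test membership from the binary digits of $x$ and $y$. We now generalise this example.

**Parameterisation.** Fix a base $b\geq2$, shared by all regions of an embedding. We identify each number in $[0,1)$ with its expansion that does not end in an infinite run of the digit $b-1$. A point of $[0,1)^{2n}$ is then an infinite word, whose $j$-th letter lists the $j$-th digits of its coordinates.

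**Definition 1.** A region $X\subseteq[0,1)^{2n}$ is *self-similar* if the set of words representing its points is accepted by a Büchi automaton.

The parameters of the region are the transitions of the automaton. As for the triangle, repeated subdivision produces only finitely many different pictures. Every subset of the unit cube defined by finitely many linear inequalities with rational coefficients is self-similar [Boigelot et al., 1998]. In particular, this holds for octagons with rational parameters.

We also consider a second way of reading the digits. Number the nodes of the infinite binary tree so that node $j$ has children $2j$ and $2j+1$, and label node $j$ with the $j$-th digit.

**Definition 2.** A region $X\subseteq[0,1)^2$ is *branching* if the set of labelled trees representing its points is accepted by a Rabin tree automaton.

**Capturing relational properties.** Both kinds of automata are effectively closed under Boolean operations and projection, have a decidable emptiness problem, and are effectively equivalent to monadic second-order logic (MSO) [Büchi, 1962; Rabin, 1969; Thomas, 1997]. A composition is a projection of an intersection, and the counterexamples to a rule form a Boolean combination of regions. We thus have the following standard fact.

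**Proposition 1.** *For a fixed base and dimension, self-similar regions are effectively closed under intersection, union, composition and inverse, and it is decidable whether given regions capture a given Horn rule. The same holds for branching regions.*

Any countable model can be stored in the digits of real numbers, so a low dimension means little by itself. The substance of the results below is that the regions are recognised with finite memory. An automaton cannot check that a number correctly encodes an element of a model, and yet the rules must hold for all points.

## 4 Expressivity of Self-Similar and Branching Regions

The proofs of the results in this section are given in the appendix.

### 4.1 Capturing Forward Rules

We call a rule base *forward* if it is a finite set of closed path, intersection, mutual exclusion and asymmetry rules. This includes hierarchy and composition rules, and places no restriction on recursion. Our main result is the following.

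**Proposition 2.** *Given a forward rule base $\mathcal K$, one can compute self-similar regions $X_r\subseteq[0,1)^2$, each a countable union of axis-aligned squares, with the following properties.*

1. *The regions are exact for $\mathcal K$ on all Horn rules that are acyclic or have at most two variables.*
2. *For every acyclic knowledge graph $\mathcal G$ consistent with $\mathcal K$, the entities can be placed so that the captured triples are precisely those of $\overline{\mathcal G}$.*
3. *For any other $\mathcal G$ consistent with $\mathcal K$, this is possible after adding finitely many squares to the regions, while preserving property 1.*

Property 1 covers all seven patterns and closed path rules of every length.

The construction starts from a recursive procedure for checking an ordered model. To check a pair $(i,k)$, it visits every $j$ between them, checks $(i,j)$ and $(j,k)$, and tests the composition rules on the triangle. The digits of an entity record the run of this procedure as seen by that entity. A finite automaton cannot verify that the recursion stack is preserved from one step to the next. We identify a small amount of stack information that it can compare, such that passing the comparison is a transitive relation between entities. This turns out to force the procedure to visit every intermediate point, even when the digits do not describe a real run.

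A graph with $N$ entities uses $O(N3^N)$ digits per entity. Later digits are irrelevant, so each entity can move within an interval without changing the captured triples.

### 4.2 Adding Symmetry and Inversion

A single symmetry rule can make exact capture impossible, even with arbitrarily many coordinates and cross-coordinate comparisons.

**Proposition 3.** *There is a rule base $\mathcal K$, consisting of one symmetry rule and 22 composition rules, such that every self-similar embedding that captures $\mathcal K$, in any finite dimension and any base, captures a closed path rule not entailed by $\mathcal K$. The symmetry rule can be replaced by three inversion rules.*

This allows us to determine which patterns can be used together. Call a set $P$ of patterns *jointly capturable* if every finite rule base built from $P$ has a self-similar embedding that is exact on closed path rules and on the seven patterns.

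**Proposition 4.** *A subset $P$ of the seven patterns is jointly capturable iff it does not contain composition together with symmetry or inversion. In that case, one coordinate suffices.*

### 4.3 Capturing Connected Horn Rules

Branching regions are not subject to this limitation. An *expression* $\tau$ is built from relations using intersection, composition and inverse. We write $X_\tau$ for the region obtained by applying the same operations to the regions $X_r$.

**Proposition 5.** *Given a finite set $\mathcal K$ of connected Horn rules, one can compute branching regions $X_r\subseteq[0,1)^2$ with the following properties.*

1. *The regions are exact for $\mathcal K$ on all Horn rules.*
2. *For every knowledge graph $\mathcal G$ consistent with $\mathcal K$, the entities can be placed so that, for every expression $\tau$, we have $(x_e,x_f)\in X_\tau$ iff $\tau$ holds between $e$ and $f$ in $\overline{\mathcal G}$.*

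This includes arbitrary finite sets of rules such as $\textit{team}\circ\textit{team}^{-1}\circ\textit{sport}\subseteq\textit{sport}$, a type of rule that Charpenay and Schockaert [2024] left for future work. Property 2 also shows that answering a query by composing and intersecting regions gives no spurious answers. The price is that entities are specified with infinite precision.

Connectedness cannot be dropped for any family of regions. Consider the single rule $r(X,Y)\wedge s(Z,U)\rightarrow t(X,Y)$. An embedding that captures it also captures $s\subseteq r$ if $X_s$ is empty, and $r\subseteq t$ otherwise. Neither rule is entailed.

## 5 Related Work

Gutiérrez-Basulto and Schockaert [2018] turned finite models of quasi-chained rules into convex embeddings. Their regions and dimension depend on the model, and additional rules may be captured. BoxE [Abboud et al., 2020] does not support composition, while ExpressivE [Pavlović and Sallinger, 2023] was analysed mainly for individual rules. The closest results to ours are those for octagons and ordering constraints discussed in the introduction, and a related analysis of MuRE [Charpenay and Schockaert, 2025]. These models can be trained in practice, but their guarantees cover much smaller classes of recursive rule bases. Our notion of exactness corresponds to the combination of entailment closure and strong faithfulness in the framework of Bourgaux et al. [2024].

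The two families of regions are classical. Automata on real numbers are used in verification [Boigelot et al., 1998] and are closely related to graph-directed fractals [Charlier et al., 2015]. Our embeddings are automatic structures [Khoussainov and Nerode, 1995; Blumensath and Grädel, 2000]. Familiar universal structures, such as the random graph and the random partial order, are not automatic [Khoussainov et al., 2007]. We only need to contain finite models, and do not require the extension properties of those structures.

Our proofs borrow several ideas. Composition and intersection rules correspond to conjunctive grammars [Okhotin, 2001], and the procedure behind Proposition 2 is the usual recursion over intervals from parsing. Proposition 3 uses graph folding [Stallings, 1983] and the counting argument for random permutations that underlies the $f$-invariant [Bowen, 2010]. The trees in Proposition 5 consist of plays of the existential pebble game [Kolaitis and Vardi, 1995; Abramsky et al., 2017].

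## 6 Conclusions

Closure under intersection and composition, decidable rule checking, and exact capture of every finite set of closed path rules can be achieved together, using one coordinate. Self-similar regions handle five of the seven standard patterns jointly, and the only combinations they cannot handle are those of composition with symmetry or inversion. Branching regions handle all finite sets of connected Horn rules. It remains open whether polynomially many digits suffice for Proposition 2, and whether regions with few states can be learned from data.

## Appendix A: Capturing Forward Rules

We may assume that the closed path rules of $\mathcal K$ have at most two atoms in the body. Longer bodies can be split using fresh relations, which does not change entailment over the original relations.

A *colour* is a set of relations that is closed under the hierarchy and intersection rules and violates no mutual exclusion rule. A triple of colours $(U,V,W)$ is *admissible* if $t\in W$ whenever $r\in U$, $s\in V$ and $r\circ s\subseteq t$ belongs to $\mathcal K$.

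### A.1 Codes

A *frame* is a letter consisting of a *side* ($\mathsf{left}$ or $\mathsf{right}$), a colour, a *role* from $\{-,L,I,R,+\}$, and three flags, called start, opening and closing. Its *type* is the pair (side, role).

A *code* is a finite word of frames whose first frame carries the start flag. The start flags divide it into *stacks* $t=1,2,\ldots$, and the frames of each stack have *levels* $0,1,\ldots$. Each stack must have exactly one opening flag and one closing flag, whose levels we denote by $o(t)$ and $c(t)$. The *public part* of a code consists of everything except the roles.

For consecutive stacks $t$ and $t+1$, the *old trunk* consists of the frames of $t$ at levels less than $c(t)$. The *new trunk* consists of the frames of $t+1$ at levels less than $o(t+1)$.

**Intended codes.** Suppose we have colours $T(i,k)$ for $0\leq i<k\leq N+1$, such that $(T(i,j),T(j,k),T(i,k))$ is admissible whenever $i<j<k$. Form the ordered tree with root $(0,N+1)$ in which a node $(i,k)$ has the children
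$$(i,i+1),\ (i+1,k),\ (i,i+2),\ (i+2,k),\ \ldots,\ (i,k-1),\ (k-1,k).$$
Nodes $(i,i+1)$ are leaves. Children $(i,j)$ have side $\mathsf{left}$, while children $(j,k)$ and the root have side $\mathsf{right}$. A node $(i,k)$ has colour $T(i,k)$.

For $0\leq m\leq N+1$, the code $x_m$ has one stack for each path from the root to a leaf, in left-to-right order. The opening flag marks the first node that is not on the previous path, and the closing flag marks the first node that is not on the next path. If there is no such path, the flag marks the root. The role of $x_m$ at a node $(i,k)$ is $-$, $L$, $I$, $R$ or $+$ according to whether $m<i$, $m=i$, $i<m<k$, $m=k$ or $m>k$.

In an intended code, the old and new trunks describe the same nodes. A finite automaton cannot check this, so we impose weaker conditions.

**Valid codes.** A code is *valid* if it satisfies (V1)–(V4).

**(V1)** The last frame of a stack does not have role $I$. The role of a frame at a positive level depends on its side and on the preceding role, as follows.

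| Preceding role | $-$ | $L$ | $I$ | $R$ | $+$ |
|---|---|---|---|---|---|
| Side $\mathsf{left}$ | $-$ | $L$ | $I$, $R$ or $+$ | $+$ | $+$ |
| Side $\mathsf{right}$ | $-$ | $-$ | $-$, $L$ or $I$ | $R$ | $+$ |

**(V2)** Suppose level $j$ of stack $t$ has role $I$. If $j\geq o(t)$, level $j+1$ has type $(\mathsf{left},R)$ or $(\mathsf{left},+)$. If $j\geq c(t)$, it has type $(\mathsf{right},L)$ or $(\mathsf{right},-)$.

**(V3)** Suppose both trunks of consecutive stacks $t,t+1$ end in a frame with role $I$. Let $F$ be the closing frame of $t$ and $F'$ the opening frame of $t+1$.

- If $F$ has type $(\mathsf{left},+)$, then $F'$ has type $(\mathsf{right},I)$.
- If $F$ has type $(\mathsf{right},I)$, then $F'$ has type $(\mathsf{left},+)$ or $(\mathsf{left},R)$.
- If $F$ has type $(\mathsf{left},R)$, then $F'$ has type $(\mathsf{right},L)$. Moreover, the colours of $F$, $F'$ and the last frame of the old trunk form an admissible triple.

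**(V4)** The two trunks of consecutive stacks have the same *summary*. The summary of a trunk lists the side and colour of its first frame whose role is not $I$, and of the next frame, as far as these frames exist in the trunk. It thus has length 0, 1 or 2.

**Ordering codes.** We write $x\prec z$ if $x$ and $z$ are valid, have the same public part, and satisfy (O1)–(O3).

**(O1)** At every frame, if $x$ has role $R$ or $+$, then $z$ has role $+$. If $z$ has role $L$ or $-$, then $x$ has role $-$.

**(O2)** Suppose $z$ has role $+$ somewhere in each of the two trunks of consecutive stacks, and take the first such frame in each. Then $x$ has role $R$ at both frames or at neither, and likewise for role $+$.

**(O3)** Suppose $x$ has role $-$ somewhere in each of the two trunks of consecutive stacks, and take the first such frame in each. Then $z$ has role $L$ at both frames or at neither, and likewise for role $-$.

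**Lemma 1.** *The relation $\prec$ is transitive.*

*Proof.* Let $x\prec y\prec z$. Condition (O1) for $(x,z)$ is immediate. For (O2), let $F,F'$ be the first frames of the two trunks at which $z$ has role $+$. By (O2) for $(y,z)$, there are two cases.

- The code $y$ has role $+$ at neither frame. By (O1) for $(x,y)$, the code $x$ then has neither role $R$ nor role $+$ at either frame.
- The code $y$ has role $+$ at both frames. These are its first frames with that role, since an earlier one would give $z$ an earlier $+$ by (O1). Hence (O2) for $(x,y)$ applies to $F,F'$.

In both cases, (O2) holds for $(x,z)$. The argument for (O3) is the mirror image. ∎

### A.2 Calls

Let $x$ and $z$ have the same public part. A *call* of $(x,z)$ consists of a non-empty interval $[t_1,t_2]$ of stacks, together with a selected level $a(t)$ in each of them, such that:

- at every selected frame, $x$ has role $L$ and $z$ has role $R$;
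- all selected frames have the same side and the same colour, which we call the colour of the call;
- $o(t)\leq a(t)$ iff $t=t_1$, and $c(t)\leq a(t)$ iff $t=t_2$.

The next lemma is the central step. It applies to all valid codes, whether intended or not.

**Lemma 2.** *Suppose $x\prec y\prec z$ and $(x,z)$ has a call of colour $W$. Then $(x,y)$ has a call of some colour $U$ and $(y,z)$ has a call of some colour $V$ such that $(U,V,W)$ is admissible.*

*Proof.* By (O1), $y$ has role $I$ at every selected frame. By (V1), each stack of the call therefore has a frame at level $a(t)+1$, which we refer to as its *child frame*.

Let the *owner* be $z$ if the selected frames have side $\mathsf{left}$, and $x$ otherwise. In the table of (V1), a frame of type $(\mathsf{left},R)$, of type $(\mathsf{right},L)$ or with role $I$ can only be preceded by role $I$. Hence, in every stack of the call, the selected frame is the first at which the owner's role differs from $I$.

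Consider consecutive stacks $t,t+1$ of the call. Their selected frames lie in the two trunks. By (V4) for the owner, one of the following holds.

(a) Both child frames lie in the trunks, and they have the same side and colour.

(b) Neither does, so that $c(t)=a(t)+1$ and $o(t+1)=a(t+1)+1$.

In case (a), $y$ also has the same role at both child frames. Indeed, if their side is $\mathsf{left}$, they are the first frames at which $z$ has role $+$. The role of $y$ there is $I$, $R$ or $+$, so the claim follows from (O2) for $(y,z)$. If their side is $\mathsf{right}$, they are the first frames at which $x$ has role $-$. The role of $y$ there is $-$, $L$ or $I$, so the claim follows from (O3) for $(x,y)$.

Cut $[t_1,t_2]$ into pieces wherever case (b) occurs. Within a piece, the child frames have a constant colour and a constant type in $y$, which we call the colour and type of the piece. Furthermore, $o(t)\leq a(t)+1$ holds precisely for the first stack of each piece, and $c(t)\leq a(t)+1$ precisely for the last.

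By (V2) for $y$, the first piece has type $(\mathsf{left},R)$ or $(\mathsf{left},+)$, and the last piece has type $(\mathsf{right},L)$ or $(\mathsf{right},-)$. Condition (V3) for $y$ applies at every cut, since both trunks end in selected frames there. Until $(\mathsf{left},R)$ occurs, the types therefore alternate between $(\mathsf{left},+)$ and $(\mathsf{right},I)$. The last piece has none of these three types. Hence some piece has type $(\mathsf{left},R)$ and is followed by a piece of type $(\mathsf{right},L)$. If $U$ and $V$ are their colours, then $(U,V,W)$ is admissible by (V3).

By (V1), $x$ has role $L$ at the child frames of the first of these two pieces, and $z$ has role $R$ at those of the second. With the child frames selected, the two pieces are thus calls of $(x,y)$ and $(y,z)$. ∎

For a code $x$, let $x^L$ and $x^R$ be the codes with the same public part that have role $L$, respectively $R$, at level 0 of every stack. Their other roles are determined by the table in (V1). We call $x$ *proper* if $x^L\prec x\prec x^R$ and $(x^L,x^R)$ has a call.

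**Lemma 3.** *If $x$ and $z$ are proper and $x\prec z$, then $(x,z)$ has a call and $z\not\prec x$.*

*Proof.* Lemma 2, applied to $x^L\prec x\prec x^R$, gives a call of $(x,x^R)$. Since $z^R=x^R$, we can apply it again to $x\prec z\prec x^R$, which gives a call of $(x,z)$. At its selected frames, $z$ has role $R$ and $x$ has role $L$. Thus (O1) excludes $z\prec x$. ∎

**Lemma 4.** *The intended codes $x_1,\ldots,x_N$ are proper. For $i<j$, we have $x_i\prec x_j$, and every call of $(x_i,x_j)$ has colour $T(i,j)$.*

*Proof.* Consider all of $x_0,\ldots,x_{N+1}$. Conditions (V1) and (O1) follow from the definition of the roles. Conditions (V4), (O2) and (O3) hold because the two trunks describe the same nodes.

From a non-leaf node $(i,k)$ at a level $\geq o(t)$, path $t$ continues to the first child $(i,i+1)$. From one at a level $\geq c(t)$, it continues to the last child $(k-1,k)$. This gives (V2). In (V3), the frames $F,F'$ are consecutive siblings, so they are either $(i,j),(j,k)$ or $(j,k),(i,j+1)$. The three clauses then follow from $i<m<k$ and the assumption on $T$.

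We thus have $x_i\prec x_j$ for all $i<j$. Moreover, $x_m^L=x_0$ and $x_m^R=x_{N+1}$, and selecting the root in all stacks gives a call of $(x_0,x_{N+1})$. Finally, any frame at which $x_i$ has role $L$ and $x_j$ has role $R$ is a node $(i,j)$, so it has colour $T(i,j)$. ∎

### A.3 Constructing the Regions

*Proof of Proposition 2.* Define a structure $\mathcal M$ on the proper codes. We let $r(x,z)$ hold iff $x\prec z$ and $r$ belongs to the colour of every call of $(x,z)$.

This structure is a model of $\mathcal K$. Hierarchy and intersection rules hold by the definition of colours. Mutual exclusion and asymmetry rules hold by Lemma 3. Now suppose that $r\circ s\subseteq t$ is in $\mathcal K$ and that $r(x,y)$ and $s(y,z)$ hold. Then $x\prec z$ by Lemma 1. If $W$ is the colour of a call of $(x,z)$, Lemma 2 gives an admissible triple $(U,V,W)$ with $r\in U$ and $s\in V$. Hence $t\in W$, and so $t(x,z)$ holds.

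Let $\mathcal G$ be acyclic and consistent with $\mathcal K$, and number its entities $1,\ldots,N$ in topological order. All triples of $\overline{\mathcal G}$ respect this order. For $i<j$, let $T(i,j)=\{r\mid(i,r,j)\in\overline{\mathcal G}\}$, which is empty if $i=0$ or $j=N+1$. These sets are colours, and all the required triples are admissible. By Lemmas 3 and 4, the intended codes induce a copy of $\overline{\mathcal G}$ in $\mathcal M$.

Next, take an acyclic rule that is not entailed by $\mathcal K$, and view its body as a knowledge graph $\mathcal G$. Then $\mathcal G$ is consistent with $\mathcal K$, and $\overline{\mathcal G}$ does not contain the head. The rule therefore fails in $\mathcal M$.

Let $\mathcal M'$ be the disjoint union of $\mathcal M$ and one copy of each model of $\mathcal K$ with at most two elements. This is a model of $\mathcal K$ in which all non-entailed rules with at most two variables fail as well. We name its finitely many new elements by words of a common length over two spare letters. For property 3, we add a copy of $\overline{\mathcal G}$ in the same way, using longer words.

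Each relation of $\mathcal M'$ consists of pairs of words of equal length, and is accepted by a finite automaton that reads the two words in parallel. To see this, note that validity, $\prec$ and calls only refer to letters, to the order of positions, and to consecutive stacks. Levels in different stacks are never compared. These notions, and hence properness and the relations of $\mathcal M$, are therefore MSO-definable on finite words, and automata for them can be computed [Thomas, 1997].

Finally, take as digits the frames, the two spare letters and an end marker $\#$. For a word $x$, let $[x]$ be the interval of numbers whose expansion starts with $x\#$. These intervals are non-empty and pairwise disjoint. Define
$$X_r=\bigcup\{[x]\times[z]\mid r(x,z)\text{ holds in }\mathcal M'\}.$$
These regions are self-similar. They arise from $\mathcal M'$ by duplicating elements and adding isolated points, so they satisfy the same Horn rules as $\mathcal M'$. Placing each entity in the interval of its word completes the proof. ∎

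## Appendix B: Adding Symmetry and Inversion

### B.1 Random Permutations

Let $\pi_1,\pi_2$ be permutations of $[N]=\{1,\ldots,N\}$. A *$(B,Q)$-chain* is a sequence of partitions $P_0,\ldots,P_\ell$ of $[N]$ such that:

- $P_0$ has one class, and $P_\ell$ consists of singletons;
- $P_{p+1}$ is obtained by splitting each class of $P_p$ into at most $B$ classes;
- the image of a class of $P_p$ under $\pi_1$ or $\pi_2$ meets at most $Q$ classes of $P_p$.

**Lemma 5.** *For all positive integers $B,Q$ and all sufficiently large $N$, some pair of permutations of $[N]$ generates a transitive group and has no $(B,Q)$-chain.*

*Proof.* Logarithms are in base 2. Put $C=4B(400Q)^{400}$, choose a positive integer $T$ with
$$0.2\,T>2\log Q+0.2\log(2C)+0.1,\tag{2}$$
and let $k=C2^T+1$. We view a map $\chi:[N]\to[k]$ as a random variable on a uniformly chosen point, and write $H$ for entropy.

*Choosing the permutations.* For independent uniform $\pi_1,\pi_2$, with probability tending to 1, every such map satisfies
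$$H(\chi)\leq H(\chi\circ\pi_1\mid\chi)+H(\chi\circ\pi_2\mid\chi)+0.1.\tag{3}$$
To see this, fix joint distributions for $(\chi,\chi\circ\pi_1)$ and $(\chi,\chi\circ\pi_2)$ that violate (3), with conditional entropies $H_1,H_2$. There are at most $(N+1)^{2k^2}$ choices. The number $M$ of maps with the prescribed marginal distribution satisfies
$$(N+1)^{-k}2^{NH(\chi)}\leq M\leq 2^{NH(\chi)}$$
[Cover and Thomas, 2006, Chapter 11]. For a fixed $\chi$, the map $\chi\circ\pi_i$ is uniform among these $M$ maps. At most $2^{NH_i}$ of them have the prescribed joint distribution with $\chi$, by the upper bound applied to each fibre of $\chi$. The expected number of maps $\chi$ realising both distributions is thus at most
$$M\cdot 2^{N(H_1+H_2)}/M^2\leq(N+1)^k2^{-0.1N},$$
and a union bound proves the claim. The probability that the generated group is not transitive is at most $\sum_{1\leq j\leq N/2}\binom Nj^{-1}$, which tends to 0. For large $N>2^T$, we can therefore fix a transitive pair satisfying (3).

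*Expansion.* If $N/4\leq|A|\leq0.9N$, then $|\pi_i(A)\setminus A|\geq N/200$ for some $i$. Otherwise, the indicator $\chi$ of $A$ would differ from each $\chi\circ\pi_i$ on less than 1% of the points. Both conditional entropies in (3) would then be less than $0.09$, whereas $H(\chi)>0.46$.

*Excluding chains.* Suppose a chain exists. Call a class *large* if it has at least $2^{-T}N$ points. Let $p\geq1$ be the first index for which the large classes of $P_p$ cover at most $N/2$ points. Put $s_j=2^{-T}N/(4B(400Q)^j)$, and let $A_j$ be the union of the classes of $P_p$ with at least $s_j$ points.

The large classes of $P_{p-1}$ cover more than $N/2$ points and split into at most $B2^T$ classes. Those with fewer than $s_0$ points cover at most $N/4$ points, so $|A_0|\geq N/4$.

The set $A_j$ has at most $N/s_j$ classes, so $\pi_i(A_j)$ meets at most $QN/s_j$ classes. It follows that
$$|\pi_i(A_j)\setminus A_{j+1}|\leq QNs_{j+1}/s_j=N/400.$$
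By expansion, $|A_{j+1}|\geq|A_j|+N/400$ as long as $|A_j|\leq0.9N$. Hence $|A_{400}|>0.9N$.

Let $\chi$ take a separate value on each of the at most $C2^T$ classes in $A_{400}$, and one further value elsewhere. At least $0.4N$ points lie in classes of $A_{400}$ that are not large, so $H(\chi)\geq0.4T$. On each class of $A_{400}$, the map $\chi\circ\pi_i$ takes at most $Q$ values, which gives
$$H(\chi\circ\pi_i\mid\chi)\leq\log Q+0.1\log k\leq\log Q+0.1\,(T+\log(2C)).$$
Together with (3), these bounds contradict (2). ∎

### B.2 The Negative Result

*Proof of Proposition 3.* We use the relations $\mathit{eq}$ and $s$, along with those in $\Delta=\{a_1,\bar a_1,a_2,\bar a_2,z\}$, where $\bar{\bar a}_i=a_i$ and $\bar z=z$. Let $\mathcal K$ contain
$$\mathit{eq}\subseteq\mathit{eq}^{-1},\qquad \mathit{eq}\circ\mathit{eq}\subseteq\mathit{eq},\qquad s\circ z\subseteq\mathit{eq},$$
and, for each $h\in\Delta$,
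$$h\circ\bar h\subseteq\mathit{eq},\qquad \mathit{eq}\circ h\subseteq h,\qquad h\circ\mathit{eq}\subseteq h,\qquad s\circ h\subseteq s.$$
Suppose that an $n$-dimensional self-similar embedding in base $b$ is exact for $\mathcal K$ on closed path rules. We write $x\sim y$ for $(x,y)\in X_{\mathit{eq}}$. This relation is symmetric and transitive.

*Step 1: the embedding contains every transitive action of prime degree.* Let $N$ be prime, and let $\pi_1,\pi_2$ generate a transitive group on $[N]$. We obtain a model of $\mathcal K$ on $[N]$ by interpreting $\mathit{eq}$ as equality, $a_i$ as $\pi_i$, $\bar a_i$ as $\pi_i^{-1}$, $z$ as $\{(1,1)\}$ and $s$ as $\{1\}\times[N]$.

For each $i\in[N]$, choose a word $u_i$ over $\{a_1,a_2\}$ that leads from 1 to $i$, with $u_1$ empty. Let $\bar u_i$ be obtained by reversing $u_i$ and barring its letters. Let $w_1,\ldots,w_{4N}$ list the words $u_i\,h\,\bar u_{h(i)}$ for $i\in[N]$ and $h\in\Delta\setminus\{z\}$. Writing composition as concatenation, consider the rule
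$$s\;zz\;w_1\;zz\;w_2\;zz\cdots w_{4N}\;zz\;u_2\subseteq\mathit{eq}.$$
In our model, the body leads from 1 to 2, so the rule is not entailed. The embedding thus contains a path with these labels whose endpoints satisfy $y\not\sim y'$.

The point $y$ is related by $s$ to all later points of the path. By $s\circ z\subseteq\mathit{eq}$ and $z\circ z\subseteq\mathit{eq}$, both ends of every displayed $zz$ lie in the $\sim$-class $D$ of $y$.

Let $S_i$ be the set of points reachable from $D$ along $u_i$, and let $S_i'$ be the set of points from which $D$ is reachable along $\bar u_i$. The path shows that both are non-empty. Since $\mathcal K$ entails $\bar u_i\,\mathit{eq}\,u_i\subseteq\mathit{eq}$, the set $S_i\cup S_i'$ lies in a single $\sim$-class. Choose $x_i\in S_i$. The path contains an $h$-edge from $S_i$ to $S'_{h(i)}$, so
$$(x_i,x_{h(i)})\in X_h\qquad\text{for all } i\in[N],\ h\in\Delta\setminus\{z\}.\tag{4}$$
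Because $\bar h\,\mathit{eq}\,h\subseteq\mathit{eq}$ is entailed, the equivalence relation $x_i\sim x_j$ on $[N]$ is invariant under the group. Its classes therefore have equal size. We have $x_1\sim y$ and $x_2\sim y'$, so there is more than one class. As $N$ is prime,
$$x_i\sim x_j\quad\text{iff}\quad i=j.\tag{5}$$

*Step 2: passing to finite words.* The tuples satisfying (4) and (5) form a non-empty Büchi-recognisable set, which therefore contains an ultimately periodic word. We may thus assume that $x_i$ has the expansion $\mu_i\nu_i^\omega$, where the lengths of $\mu_i$ and $\nu_i$ do not depend on $i$. We name this point by the finite word $\mu_i\#\nu_i$.

For every Büchi-recognisable set $L$, the language $\{\mu\#\nu\mid\nu\text{ is non-empty and }\mu\nu^\omega\in L\}$ is regular [Calbrix et al., 1993]. Each region thus induces a regular relation on names of the same *shape*, by which we mean the same length and the same position of $\#$.

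Call a name *minimal* if it is the lexicographically least name of its shape in some $\sim$-class. This is a regular property. For $h\in\{a_1,a_2\}$, let $F_h$ consist of the pairs $(\alpha,\beta)$ of minimal names of the same shape with $(\alpha,\beta)\in X_h$ and $(\beta,\alpha)\in X_{\bar h}$. By $\bar h\circ h\subseteq\mathit{eq}$, the relation $F_h$ is a partial function. Both functions are accepted by deterministic automata with at most $Q$ states, where $Q$ depends only on the embedding.

Let $\alpha_i$ be the minimal name in the class of $x_i$ that has the shape of $\mu_i\#\nu_i$. These words are distinct by (5). By (4) and $\mathit{eq}\,h\,\mathit{eq}\subseteq h$, we have $F_h(\alpha_i)=\alpha_{h(i)}$.

*Step 3: constructing a chain.* Let $P_p$ group the indices $i$ by the first $p$ letters of $\alpha_i$. Suppose that $i$ and $j$ are in the same class, and that the automaton for $F_h$ is in the same state after $p$ letters of $(\alpha_i,\alpha_{h(i)})$ and of $(\alpha_j,\alpha_{h(j)})$. It then also accepts $(\alpha_j,\beta)$, where $\beta$ consists of the first $p$ letters of $\alpha_{h(i)}$ followed by the remaining letters of $\alpha_{h(j)}$. Since $F_h$ is a function, $\beta=\alpha_{h(j)}$. Hence $h(i)$ and $h(j)$ are in the same class.

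The partitions thus form a $(b^n+1,Q)$-chain. This holds for every prime $N$ and every transitive pair, contradicting Lemma 5.

Finally, we can replace the symmetry rule by $\mathit{eq}\subseteq e_1^{-1}$, $e_1\subseteq e_2^{-1}$ and $e_2\subseteq\mathit{eq}^{-1}$. These rules entail symmetry, and they hold in the model of Step 1 if $e_1$ and $e_2$ are interpreted as equality. The proof is otherwise unchanged. ∎

### B.3 Combinations of Patterns

*Proof of Proposition 4.* Propositions 2 and 3 settle the cases where $P$ contains composition. Suppose it does not, and let $\mathcal K$ be built from $P$. Let $\mathcal S$ be the set of relations $r$ for which a single triple $(e,r,f)$ with $e\neq f$ is consistent with $\mathcal K$.

Take entities $\alpha$, $\omega_r$ and $(i,r)$, for $r\in\mathcal S$ and $i\in\mathbb Z_3$. Add $r$-edges to $(i,r)$ from $\alpha$ and from every $(i-1,r')$, and add $r$-edges to $\omega_r$ from every $(i,r')$. This graph has no loops and at most one edge between any two entities. Each rule of $\mathcal K$ concerns a single pair of entities. The graph is therefore consistent with $\mathcal K$, and its closure links no new pairs.

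Consider a closed path rule with at least two atoms in its body. If the body uses a relation outside $\mathcal S$, the rule is entailed. Otherwise, the body labels a path from $\alpha$ to some $\omega_r$, and the rule fails in the closure. All remaining rules of interest have two variables. We thus obtain an exact finite model by adding disjoint copies of all models with at most two elements. As in Appendix A.3, it can be represented by finitely many squares. ∎

## Appendix C: Capturing Connected Horn Rules

*Proof of Proposition 5.* Let $k\geq3$ bound the number of variables in any rule of $\mathcal K$. We refer to $0,\ldots,k-1$ as *pebbles*. Identify the nodes of the binary tree with words over $\{0,1\}$, and call the empty word and the words ending in 0 *positions*. For a position $u$, we call $u1^j0$ a *$p$-child* of $u$ if $j\equiv p\pmod k$. This relation is MSO-definable.

*The regions.* We label each position $u$ with a set $\lambda(u)$ of atoms $r(p,q)$ over the pebbles, and with a set $H(u)$ of pebbles. All other nodes carry a dummy label. We choose the base so that every label is a digit other than $b-1$. Each labelling is then the expansion of a number. Such a number is *valid* if the following hold for every position $u$ and pebble $p$.

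**(T1)** The set $\lambda(u)$ is a model of $\mathcal K$. If $p,q\in H(u)$ and $r(p,p)\in\lambda(u)$, then $r(p,q)\in\lambda(u)$.

**(T2)** The labels of $u$ and of each $p$-child agree on all atoms that do not involve $p$ and on all pebbles other than $p$.

**(T3)** Some $p$-child $v$ of $u$ has $p\in H(v)$.

Let $(x,y)\in X_r$ iff $x$ and $y$ are valid, have the same labelling $\lambda$, and satisfy
$$r(p,q)\in\lambda(u)\qquad\text{for all positions }u,\ p\in H_x(u),\ q\in H_y(u).\tag{6}$$
These conditions are MSO-definable, so the regions are branching and can be computed.

*The regions capture $\mathcal K$.* Suppose that points $x_1,\ldots,x_m$ satisfy the body of a rule of $\mathcal K$ with variables $Y_1,\ldots,Y_m$. They are valid and, as the body is connected, they have the same $\lambda$.

First let the head be $r(Y_1,Y_2)$, and take any $u$, $p_1\in H_{x_1}(u)$ and $p_2\in H_{x_2}(u)$. Choose distinct pebbles $p_3,\ldots,p_m$ outside $\{p_1,p_2\}$. For $j=3,\ldots,m$ in turn, move to a $p_j$-child provided by (T3) for $x_j$. By (T2), we reach a position $v$ with $p_j\in H_{x_j}(v)$ for all $j$. By (6), the assignment $Y_j\mapsto p_j$ satisfies the body in $\lambda(v)$. Hence $r(p_1,p_2)\in\lambda(v)$ by (T1), and $r(p_1,p_2)\in\lambda(u)$ by (T2). This shows that $(x_1,x_2)\in X_r$.

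If the head is $r(Y_1,Y_1)$, take $p,q\in H_{x_1}(u)$. The same argument, keeping only $p$ fixed, gives $r(p,p)\in\lambda(u)$, and (T1) then gives $r(p,q)\in\lambda(u)$. If the head is $\bot$, we place all $m$ pebbles starting from the root and obtain a contradiction with (T1).

*Placing the entities.* Let $\mathcal G$ be consistent with $\mathcal K$, and fix a surjection $\nu:\mathbb N\to\mathcal E$. For each position $u$, we define a map $\pi_u$ from pebbles to entities. At the root, all pebbles are mapped to $\nu(0)$. Passing to the $p$-child $u1^j0$ changes only the image of $p$, which becomes $\nu(\lfloor j/k\rfloor)$. Define $x_e$ by
$$\lambda(u)=\{r(p,q)\mid(\pi_u(p),r,\pi_u(q))\in\overline{\mathcal G}\},\qquad H_{x_e}(u)=\pi_u^{-1}(e).$$
Since the rules contain no equality, each $\lambda(u)$ is a model of $\mathcal K$. The other validity conditions hold by construction. All triples of $\overline{\mathcal G}$ are captured, so $(x_e,x_f)\in X_\tau$ whenever $\tau$ holds between $e$ and $f$.

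For the converse, we prove the following claim by induction on $\tau$. If $(x,y)\in X_\tau$, both points have the labelling $\lambda$ just defined, $p\in H_x(u)$ and $q\in H_y(u)$, then $\tau$ holds between $\pi_u(p)$ and $\pi_u(q)$ in $\overline{\mathcal G}$.

For a single relation, this is (6). Intersections and inverses are immediate. For $\tau=\tau_1\circ\tau_2$, an intermediate point $w$ is valid and has the same $\lambda$. Choose a pebble $p'\notin\{p,q\}$ and a $p'$-child $v$ of $u$ with $p'\in H_w(v)$. The induction hypothesis at $v$ shows that $\pi_v(p')$ is an intermediate entity, which proves the claim. Applying the claim at a position with $\pi_u(0)=e$ and $\pi_u(1)=f$ gives property 2.

Finally, a Horn rule that is not entailed by $\mathcal K$ fails in a finite model of $\mathcal K$. By property 2, the regions contain an induced copy of that model, so the rule is not captured. This gives property 1. ∎
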